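# THE EXACT MINIMAX RISK OF COMMUNITY EXTRACTION UNDER STOCHASTIC BLOCK MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Community extraction separates a densely connected group of nodes from a background. Yuan, Liu, Li and Ma (2025) found the minimax risk of this problem up to a factor $1+o(1)$ in the exponent, for signals strong enough for spectral methods. We find the risk itself up to a factor $1+o(1)$, on both sides of the information-theoretic threshold and for arbitrarily unbalanced networks. In two boundary cases we obtain it up to a bounded factor. Above the threshold, the risk is the value of a linear program built from binomial tests. This value is asymptotic to the error of a one-node oracle in sparse networks, but is smaller by a constant factor when the edge probabilities are fixed. Below the threshold, the risk is the critical community size divided by the number of nodes. The results extend to heterogeneous edge probabilities. The sharp risk is attained in polynomial time under a condition weaker than that of Yuan et al.

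*Key words and phrases:* Background nodes, community extraction, minimax risk, phase transition, stochastic block model.

## 1. Introduction

In many networks only some of the nodes form a community, and the others connect without preference. Zhao, Levina and Zhu (2011) formulated the task of finding such a group as community extraction. Yuan et al. (2025) developed a minimax theory for one community that contains between about $\beta n$ and $(1-\beta)n$ of the $n$ nodes. Edges have probability $p$ inside the community and $q<p$ elsewhere. With $I$ the Chernoff information between $\mathrm{Bern}(p)$ and $\mathrm{Bern}(q)$, their minimax misclassification proportion is
$$\exp\{-(1+o(1))\beta nI\}. \tag{1.1}$$
They assume $\beta^2nI/\log(1/\beta)\to\infty$, with further conditions when $p/q\to1$ or $p/q\to\infty$.

Related work falls into two groups. The first treats communities of comparable sizes. Zhang and Zhou (2016), Yun and Proutiere (2016), Gao et al. (2017) and Liu, Wang and Yue (2026) obtained optimal error exponents. Zhou and Li (2018) found the minimax risk up to a constant factor for three or more communities with comparable edge probabilities. Zhou (2026) gave a spectral procedure whose risk is within a constant factor of an oracle's.

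The second group treats a small planted set of known size and locates recovery thresholds. The closest work is Hajek, Wu and Xu (2017), who found the thresholds for weak and exact recovery when the edge log-likelihood ratio is bounded. Mossel et al. (2023) proved all-or-nothing transitions for planted subgraphs, and Chen and Guo (2026) studied the critical window for planted independent sets. To our knowledge, neither group gives the minimax risk of extraction with its leading constant.

We make three contributions.

1. We determine the minimax risk up to a factor $1+o(1)$ down to the weak recovery threshold. As a consequence, above that threshold (1.1) holds if and only if $\beta nI/\log(1/\beta)\to\infty$.
2. We determine the risk below the threshold. There the least favourable community is not the smallest one, and the risk does not depend on $\beta$ to first order.
3. We give a refinement algorithm that turns a reliable, weakly consistent initializer into an estimator with the sharp risk. It runs in polynomial time when $\beta^2nI\to\infty$.

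Section 2 describes the model and the algorithms, and Section 3 states the results. Section 4 compares conditions and lists what is left open. The proofs are in Section 5.

## 2. Model and algorithms

### 2.1 The community extraction model

Fix $\epsilon_0>0$. Let $0<q<p<1-\epsilon_0$ and $\beta\in(0,1/2]$ depend on $n$, and put $k=\lfloor\beta n\rfloor-1\ge1$. We observe a symmetric adjacency matrix $\boldsymbol A$ with zero diagonal and independent entries above the diagonal. The community $S\subset[n]$ satisfies $k\le|S|\le n-k$.

In the class $\Theta$ of Yuan et al. (2025), $\mathbb EA_{ij}=p$ if $i,j\in S$, and $\mathbb EA_{ij}=q$ otherwise. In the larger class $\bar\Theta$, the probabilities are arbitrary subject to $\mathbb EA_{ij}\ge p$ if $i,j\in S$, and $\mathbb EA_{ij}\le q$ otherwise. Allowing randomized estimators, define
$$R=\inf_{\hat S}\sup_{\Theta}\frac{\mathbb E|\hat S\triangle S|}{n},\qquad \bar R=\inf_{\hat S}\sup_{\bar\Theta}\frac{\mathbb E|\hat S\triangle S|}{n}.$$

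Let $d(\cdot\|\cdot)$ be the Kullback–Leibler divergence between Bernoulli laws. We write
$$\lambda(x)=x\log\frac pq+(1-x)\log\frac{1-p}{1-q},\qquad w=\log\frac{p(1-q)}{q(1-p)},\qquad D=d(p\|q),$$
$$I_t=-\log\{q^tp^{1-t}+(1-q)^t(1-p)^{1-t}\},\qquad I=\max_{0\le t\le1}I_t,\qquad \chi=\frac{(p-q)^2}{p(1-p)},\qquad N=k\chi.$$
The function $\lambda$ is affine with slope $w$, and $\lambda(p)=D$. Lemma 1 below shows that $N\asymp kI$. For a node set $T$, let $L(T)=\sum_{\{i,j\}\subset T}\lambda(A_{ij})$.

The positive constants $c,C$ do not depend on $n$ and may change between lines. We write $x\sim y$ when $x/y\to1$.

### 2.2 The refinement algorithm

An *initializer* maps the subgraph on a node set $\Omega\subset[n]$ to a subset of $\Omega$. A *test of length $s$* is a function $\phi_s:\{0,1\}^s\to[0,1]$.

**Algorithm 1.**

**Input:** $\boldsymbol A$, $(p,q,k)$, an initializer, and nondecreasing tests $\phi_{k-1},\dots,\phi_{n-k}$.

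**Output:** An estimator $\hat S$.

Assign the nodes independently and uniformly to $M=\lceil\sqrt N\rceil$ groups $G_1,\dots,G_M$. For each node $i$, do the following.

1. *(Initialization)* For each $g$, apply the initializer to $[n]\setminus(G_g\cup\{i\})$ and call the result $U_{ig}$.
2. *(Voting)* Form
$$\bigcup_{g=1}^M\Big\{j\in G_g\setminus\{i\}:\sum_{v\in U_{ig}}\lambda(A_{jv})>\tfrac34|U_{ig}|D\Big\}.$$
Add or delete as few nodes as possible, in index order, to obtain $T_i\subset[n]\setminus\{i\}$ with $k-1\le|T_i|\le n-k$.
3. *(Refinement)* Put $i$ in $\hat S$ with probability $\phi_{|T_i|}((A_{iv})_{v\in T_i})$.

Leaving out node $i$ follows Gao et al. (2017) and Yuan et al. (2025). Steps 1 and 2 use the successive withholding of Hajek, Wu and Xu (2017). Nesting the two devices makes $T_i$ accurate enough for Step 3 to lose only a factor $1+o(1)$.

### 2.3 Two initialization algorithms

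**Algorithm 2 (penalized likelihood).** Let $\kappa=\frac12\{\log(n/k)+kD/2\}$. Return a maximizer of $F(T)=L(T)-\kappa|T|$ over all $T\subset\Omega$.

**Algorithm 3 (semidefinite relaxation).** Let $\|\cdot\|_1$ be the entrywise $\ell_1$ norm. Find $\hat{\boldsymbol X}\in\mathbb R^{\Omega\times\Omega}$ that maximizes, to additive accuracy one,
$$\sum_{i\ne j}\Big(A_{ij}-\frac{p+q}2\Big)X_{ij}\quad\text{subject to}\quad \boldsymbol X\succeq0,\quad 0\le X_{ij}\le1,\quad k\operatorname{tr}\boldsymbol X\le4\|\boldsymbol X\|_1 .$$
Return $\{i:\sum_j\hat X_{ij}>\frac12\|\hat{\boldsymbol X}\|_1^{1/2}\}$.

## 3. Theoretical results

### 3.1 The asymptotic minimax risk

Let $P_s=\mathrm{Bern}(p)^{\otimes s}$ and $Q_s=\mathrm{Bern}(q)^{\otimes s}$. The weighted errors of a test $\phi_s$ are
$$a_s=(n-s)\,Q_s\phi_s,\qquad b_s=(s+1)\,P_s(1-\phi_s).$$
The *Bayes test* $\mathbb I\{(s+1)P_s>(n-s)Q_s\}$ minimizes $a_s+b_s$, and the minimum is
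$$B_s=\sum_{x=0}^s\binom sx\min\{(n-s)q^x(1-q)^{s-x},\ (s+1)p^x(1-p)^{s-x}\}.$$
We call $B=B_k$ the oracle error, since it corresponds to classifying each node when all other labels are known. Butucea et al. (2018) use a weighted testing error of this kind for variable selection.

A community of size $m$ involves two tests, because a background node sees $m$ members and a member sees $m-1$ others. This leads to
$$V=\min_{\phi_k,\dots,\phi_{n-k-1}}\max\{a_k,\ a_{k+1}+b_k,\ \dots,\ a_{n-k-1}+b_{n-k-2},\ b_{n-k-1}\}. \tag{3.1}$$
By the Neyman–Pearson lemma, each test may be taken to be a nondecreasing function of the number of ones. Hence (3.1) is a linear program with $O(n^2)$ variables.

**Assumption 1.** $kI\to\infty$ and $\liminf_{n\to\infty} kD/\log(n/k)>2$.

Define the critical size $k_c\in(0,n)$ by
$$k_cD=2\log(n/k_c).$$
This is the weak recovery threshold of Hajek, Wu and Xu (2017). The second part of Assumption 1 holds whenever $\liminf k/k_c>1$.

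**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) With no further condition,*
$$\frac B2\le V\le nR\le n\bar R\le\frac{(1+o(1))B}{1-p+q}.$$

*(b) If $p-q\to0$ and $n-2k\to\infty$, then $nR\sim n\bar R\sim V\sim B$.*

*(c) If $\liminf(p-q)>0$ and $\log(p/q)=o(k)$, then $nR\sim n\bar R\sim V$.*

By passing to subsequences, $nR\sim V$ whenever Assumption 1 holds, $n-2k\to\infty$ and $\min\{p-q,\ k^{-1}\log(p/q)\}\to0$. Part (b) places no restriction on $p/q$.

**Theorem 2.** *If $k_cI\to\infty$ and $\limsup k/k_c<1$, then $nR\sim n\bar R\sim k_c$.*

We next make Theorem 1 explicit. Let $\theta=\log\{(n-k)/(k+1)\}$, and define $\tau$ by $k\lambda(\tau)=\theta$. Under Assumption 1 we have $q<\tau<p$, so there is $t\in(0,1)$ with $\operatorname{logit}\tau=t\operatorname{logit}q+(1-t)\operatorname{logit}p$. Put $J=k\,d(\tau\|p)$. Essentially the same $\tau$ appears in the exact recovery condition of Hajek, Wu and Xu (2017).

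**Corollary 1.** *Under Assumption 1, $R=\beta\exp\{-(1+o(1))J\}$. Moreover, $R$ has the form (1.1) if and only if $\beta nI/\log(1/\beta)\to\infty$. This last condition itself implies Assumption 1.*

**Proposition 1.** *Suppose that Assumption 1 holds.*

*(a) If $p/q$ is bounded, then with $\xi=k\tau-\lfloor k\tau\rfloor$,*
$$B\sim\frac{ke^{-J}}{\sqrt{2\pi k\tau(1-\tau)}}\left\{\frac{e^{-tw\xi}}{1-e^{-tw}}+\frac{e^{-(1-t)w(1-\xi)}}{1-e^{-(1-t)w}}\right\}.$$

*(b) If $p$ and $q$ are fixed, then $\limsup V/B<1$.*

Thus the oracle error is not the minimax risk when $p$ and $q$ are fixed. An optimal estimator gains a constant factor by exploiting the constraint $|S|\ge k$.

### 3.2 Properties of the algorithms

An *instance* is a graph on some $\Omega\subset[n]$ with a community $S\subset\Omega$ of size $m\ge1$, whose edge probabilities obey the inequalities that define $\bar\Theta$.

**Condition 1.** There is $\delta_0\in(0,1/2]$ with the following property. For each fixed $\eta>0$ and all large $n$, on every instance with $m\ge(1-\delta_0)k$, the output $U$ of the initializer satisfies
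$$\mathbb P(|U\triangle S|>\eta m)\le e^{-5m\chi}.$$

Let $k'$ be the largest $s\in[k,n-k]$ with $(s/k)B_s\ge B/N$. We use two families of tests. Both use the Bayes test for $s>k'$.

*Family I.* For $k-1\le s\le k'$, apply the Bayes test of length $k-1$ to the first $k-1$ coordinates.

*Family II.* For $k\le s\le\min(k',n-k-1)$, use a nondecreasing solution of (3.1). With $\nu=\lfloor\sqrt{k/w}\rfloor$, let $\phi_{k-1}(y)=\mathbb I\{\sum_vy_v>k\tau-\nu\}$. If $k'=n-k$, let $\phi_{n-k}(y)=\mathbb I\{\sum_{v\le k}y_v>k\tau+\nu\}$.

**Theorem 3.** *Suppose that Assumption 1 and Condition 1 hold. With Family I, Algorithm 1 satisfies*
$$\sup_{\bar\Theta}\mathbb E|\hat S\triangle S|\le\frac{(1+o(1))B}{1-p+q}.$$
*If also $\liminf(p-q)>0$ and $\log(p/q)=o(k)$, then with Family II the supremum is at most $(1+o(1))V$.*

**Theorem 4.** *Suppose that Assumption 1 holds. There is $\delta\in(0,1/6)$ such that, for each fixed $\eta>0$, all large $n$, every instance and all $x\ge\eta k$, the output $T$ of Algorithm 2 satisfies*
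$$\mathbb P(|T\triangle S|>x)\le e^{-cNx}\ \text{ if } m\ge(1-\delta)k,\qquad \mathbb P(|T\setminus S|>x)\le e^{-cNx}\ \text{ if } m\le k.$$
*In particular, Algorithm 2 satisfies Condition 1.*

**Theorem 5.** *If $\beta^2nI\to\infty$, then Assumption 1 holds and Algorithm 3 satisfies Condition 1. The upper bounds in Theorem 1 are then attained in polynomial time.*

## 4. Comparison of conditions and discussion

The conditions of Yuan et al. (2025) are collected in Sections S3 and S.5.3 of their supplement. They require $\beta^2nI/\log(1/\beta)\to\infty$. When $p/q\to1$, this quantity must still diverge after multiplication by $(p-q)/p$. When $p\gg q$, they impose $p\log^3(p/q)=O(1)$ and two growth conditions. Their first requirement alone implies the hypothesis of Theorem 5, and hence Assumption 1. Our bounds also remain sharp when the risk is smaller than every power of $n$.

Table 1 uses their polynomial setting, with $p=n^{-a}$ and $\beta\asymp n^{-c}$. The exponent $b$ is given by $p-q\asymp n^{-b}$ when $p\asymp q$, and by $p/q\asymp n^b$ when $p\gg q$.

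**Table 1.** Sufficient conditions in the polynomial setting.

| Result | Precision | $p\asymp q$ | $p\gg q$ |
|---|---|---|---|
| Yuan et al., Corollary 1 | exponent | $3b+2c-2a<1$ | $a+2c<1,\ 3b\ge a$ |
| Theorem 5 (polynomial time) | $1+o(1)$ | $2b+2c-a<1$ | $a+2c<1$ |
| Theorem 1 | $1+o(1)$ | $2b+c-a<1$ | $a+c<1$ |

Several questions are left open. We do not treat the window $k\sim k_c$ or more than one community. Theorem 1 gives only a bounded factor in two boundary cases: when $p-q\to0$ and $\beta=1/2-O(1/n)$, and when $p\asymp1$ and $q$ is exponentially small in $k$. Algorithm 2 takes exponential time. Finally, our estimators take $p$, $q$ and $\beta$ as inputs. This is enough to determine the minimax risk, but unlike the RACEn algorithm of Yuan et al., they do not adapt to these parameters.

## 5. The main proofs

We first state four lemmas, whose proofs are in Section 5.7. Inequalities are asserted for large $n$, uniformly over the instances concerned.

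**Lemma 1.** *Let $c_0=\epsilon_0/(8+\epsilon_0)$. For $u\in[0,1]$,*
$$I\ge\epsilon_0\chi/8,\qquad I_u\le\min\{uD,(1-u)\chi\},\qquad \chi\le1/\epsilon_0,\qquad D/w\ge c_0(p-q).$$
*If $\Lambda$ is a sum of $r$ independent copies of $\lambda(\mathrm{Bern}(p))$, then*
$$\mathbb P(|\Lambda-rD|\ge urD)\le2e^{-cu^2r\chi}. \tag{5.1}$$

In particular $D\ge\epsilon_0\chi/8$, and Assumption 1 gives $N\to\infty$ and $k\to\infty$.

**Lemma 2.** *Under Assumption 1,*
$$q<\tau\le p-c_0(p-q)/2,\qquad J=kI_t-t\theta=\max_{0\le u\le1}(kI_u-u\theta),\qquad cN\le J\le N.$$
*For $k\le s\le n-k$,*
$$B_s\le(s+1)e^{-Js/k}\,\mathbb E\min\{e^{tY_s},e^{-(1-t)Y_s}\}, \tag{5.2}$$
*where $Y_s=s\lambda(X/s)-\log\frac{n-s}{s+1}$ and $X\sim\mathrm{Bin}(s,\tau)$. Equality holds for $s=k$, where $Y_k=w(X-k\tau)$. Moreover, $B=ke^{-(1+o(1))J}$ and $k'\sim k$.*

**Lemma 3.** *Let $P'$ be obtained from $P_s$ by replacing $\ell$ factors with $\mathrm{Bern}(q)$. For every $f:\{0,1\}^s\to[0,1]$ and $r\ge2$,*
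$$P'f\le(P_sf)^{1-1/r}\exp\{C\ell\min(r\chi,1)\}.$$

**Lemma 4.** *Suppose that Assumption 1 and Condition 1 hold. For a model in $\bar\Theta$ with $|S|=m$, let*
$$\ell_i=|T_i\triangle(S\setminus\{i\})|,\qquad \gamma=\min\{(m\chi)^2\chi,\,1\}.$$
*There are events $\mathcal G_i$ such that $(T_i,\mathcal G_i)$ is independent of row $i$ of $\boldsymbol A$ and, for each fixed $H>0$,*
$$\mathbb P(\mathcal G_i^c)\le e^{-3m\chi},\qquad \mathbb E[e^{H\gamma\ell_i}-1;\mathcal G_i]\le e^{-cN}.$$

### 5.1 Proof of Theorem 4

Choose $\delta\in(0,1/6)$ with $\log(n/k)\le(1-6\delta)kD/2$. Then
$$\kappa\le(1-3\delta)kD/2,\qquad \kappa-\log(n/k)\ge\delta kD.$$
For any $T\subset\Omega$, write $U=T\cap S$, $f=|T\setminus S|$ and $j=|S\setminus T|$.

*Nodes outside $S$.* Every pair counted in $L(T)-L(U)$ has edge probability at most $q$, so $\mathbb Ee^{L(T)-L(U)}\le1$. Hence
$$\mathbb E\sum_Te^{L(T)-L(U)}(k/n)^f(k/m)^j\le(1+k/n)^n(1+k/m)^m\le e^{2k}.$$
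Put $y=\delta xkD/16$, so that $k=o(y)$. By Markov's inequality, except with probability $e^{2k-y}\le e^{-cNx}$, all $T$ satisfy
$$F(T)-F(U)\le y-\delta kDf+j\log(m/k). \tag{5.3}$$
At the maximizer the left side is nonnegative. If $m\le k$, this gives $f\le x$, which is the second claim. In general $\log(m/k)\le kD/2$, so $f\le x+j/\delta$.

*Nodes inside $S$.* Let $m\ge(1-\delta)k$. The sum $L(S)-L(U)$ has at least $j(m-1)/2$ terms. By (5.1) and stochastic domination, except with probability $2e^{-cjm\chi}$,
$$F(S)-F(U)\ge(1-\delta/2)j(m-1)D/2-\kappa j\ge\delta jmD/2. \tag{5.4}$$
There are at most $(em/x)^j$ sets $U$ for each $j\ge x$. Also $\log(em/x)\le\log\{em/(\eta k)\}=o(m\chi)$, because $m\chi=Nm/k$. So (5.4) holds for all $U\subset S$ with $j\ge x$, except with probability $e^{-cNx}$.

Suppose that both events hold and the maximizer has $j\ge x$. Since $F(T)\ge F(S)$, (5.3) and (5.4) give
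$$\delta jmD/2\le y+jm/k\le\delta jmD/8+o(jmD),$$
a contradiction. Thus $|T\triangle S|\le(2+1/\delta)x$, and rescaling $x$ proves the first claim. Condition 1 follows with $x=\eta m$, since $Nx=\eta k\cdot m\chi$ and $k\to\infty$. □

### 5.2 Proof of Theorem 5

By Lemma 1, the hypothesis gives $k^2\chi/n\to\infty$. Hence $kD\ge kI\gg n/k$, and Assumption 1 holds.

Consider an instance with $m\ge k/2$. Couple $\boldsymbol A$ with a graph $\boldsymbol A'$ whose edge probabilities are exactly $p$ and $q$, so that $A_{ij}\ge A'_{ij}$ inside $S$ and $A_{ij}\le A'_{ij}$ elsewhere. Let $\boldsymbol W=\boldsymbol A'-\mathbb E\boldsymbol A'$ and
$$Z=\sup\{|\langle\boldsymbol W,\boldsymbol X\rangle|:\boldsymbol X\succeq0,\ X_{ii}\le1,\ \operatorname{tr}\boldsymbol X\le k\}.$$

*Bounding the noise.* As in Guédon and Vershynin (2016), we use Grothendieck's inequality. It states that for real $H_{ij}$ and unit vectors $u_i$,
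$$\Big|\sum_{i,j} H_{ij}\langle u_i,u_j\rangle\Big|\le2\max_{\sigma_i,\sigma_j'=\pm1}\sum_{i,j} H_{ij}\sigma_i\sigma'_j.$$
Take $H_{ij}=W_{ij}\sqrt{X_{ii}X_{jj}}$. This gives $Z\le2\max x^\top\boldsymbol Wy$, where $x,y$ range over vectors with $\ell_\infty$ norm at most $1$ and $\ell_2$ norm at most $\sqrt k$.

Each such vector lies in the convex hull of
$$\mathcal K=\{x\in\sqrt{k/n}\,\mathbb Z^\Omega:\|x\|_\infty\le2,\ \|x\|_2\le2\sqrt k\},$$
because $\mathcal K$ contains the vertices of its grid cell. The integer vectors underlying $\mathcal K$ have $\ell_1$ norm at most $2n$, so $|\mathcal K|\le2^n\binom{3n}n\le16^n$.

For $x,y\in\mathcal K$, the variable $x^\top\boldsymbol Wy$ is a sum of independent centered terms bounded by $8$, with total variance at most $32pk^2$. Fix a small $\eta>0$. Bernstein's inequality gives
$$\mathbb P\{Z>\eta k^2(p-q)\}\le256^ne^{-c\eta^2k^2\chi}\le e^{-5m\chi},$$
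where we used $m\chi\le n/\epsilon_0$. On the complementary event, every feasible $\boldsymbol X$ satisfies
$$|\langle\boldsymbol W,\boldsymbol X\rangle|\le(1+\operatorname{tr}\boldsymbol X/k)Z\le\eta(p-q)(k^2+4\|\boldsymbol X\|_1). \tag{5.5}$$

*Bounding the error.* The matrix $\boldsymbol X^*=\boldsymbol 1_S\boldsymbol 1_S^\top$ is feasible. The difference $\boldsymbol\Delta=\hat{\boldsymbol X}-\boldsymbol X^*$ is nonpositive on $S\times S$ and nonnegative elsewhere. Therefore $\langle\boldsymbol A-\boldsymbol A',\boldsymbol\Delta\rangle\le0$, and near-optimality yields
$$\frac{p-q}2\sum_{i\ne j}|\Delta_{ij}|\le\langle\boldsymbol W,\boldsymbol\Delta\rangle+1.$$
We also have $\sum_i|\Delta_{ii}|\le m+4\|\hat{\boldsymbol X}\|_1/k$ and $k^2(p-q)\to\infty$. By (5.5),
$$\|\boldsymbol\Delta\|_1\le C\eta(m^2+\|\hat{\boldsymbol X}\|_1)\le C\eta(2m^2+\|\boldsymbol\Delta\|_1).$$
For small $\eta$ this gives $\|\boldsymbol\Delta\|_1\le C\eta m^2$. The rounding threshold then lies in $[m/4,3m/4]$, so each misclassified row contributes at least $m/4$ to $\|\boldsymbol\Delta\|_1$. At most $C\eta m$ nodes are misclassified, which proves Condition 1.

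Algorithm 1 solves $nM$ semidefinite programs and at most one linear program, so it runs in polynomial time. Its risk is bounded by Theorem 3. □

### 5.3 Proof of Theorem 3

*Step 1: a bound for general tests.* Consider any nondecreasing tests with
$$\max_s\,(1+s/k)(a_s+b_s)\le Be^{o(N)}. \tag{5.6}$$
Let $m=|S|$ and $s_i=|T_i|$. We will use $\gamma\ge1/k$ and $B\ge ke^{-2N}$.

Let $i\notin S$. By monotonicity and independence, the conditional error probability given $(T_i,\mathcal G_i)$ is at most $a_{s_i}/(n-s_i)$. Since $n-s_i\ge k$, the ratio $(n-m)/(n-s_i)$ is at most $1+\ell_i/k\le e^{\gamma\ell_i}$. It is also at most $1+s_i/k$. Use the first bound on $\mathcal G_i$ and the second on $\mathcal G_i^c$. Lemma 4 and (5.6) give
$$(n-m)\,\mathbb P(i\in\hat S)\le\mathbb E[a_{s_i};\mathcal G_i]+o(B). \tag{5.7}$$

Let $i\in S$. Apply monotonicity and Lemma 3 with $r=(m\chi)^2$. The conditional error probability is at most $u^{1-1/r}e^{C\gamma\ell_i}$, where $u=b_{s_i}/(s_i+1)$. Put $u_0=B/(mN)$. Then $\log(1/u_0)\le4m\chi=o(r)$, so
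$$u^{1-1/r}\le u_0^{-1/r}(u+u_0)\le(1+o(1))(u+u_0).$$
In addition, $m/(s_i+1)\le1+\ell_i/k\le e^{\gamma\ell_i}$ and $m\,\mathbb P(\mathcal G_i^c)\le ke^{-3N}=o(B)$. Lemma 4 and (5.6) now give
$$m\,\mathbb P(i\notin\hat S)\le(1+o(1))\,\mathbb E[b_{s_i};\mathcal G_i]+o(B). \tag{5.8}$$

Averaging (5.7) over $i\notin S$ and (5.8) over $i\in S$, we obtain
$$\mathbb E|\hat S\triangle S|\le(1+o(1))\big(\max_sa_s+\max_sb_s\big)+o(B). \tag{5.9}$$
If $\liminf(p-q)>0$, then $\gamma=1$, and Lemma 4 gives $\mathbb P(\ell_i\ge1,\mathcal G_i)\le e^{-cN}$. When $\ell_i=0$, we have $s_i=m$ for $i\notin S$ and $s_i=m-1$ for $i\in S$. In this case (5.6)–(5.8) give
$$\mathbb E|\hat S\triangle S|\le(1+o(1))(a_m+b_{m-1})+o(B). \tag{5.10}$$

*Step 2: Family I.* For $s>k'$ we have $(s/k)(a_s+b_s)<B/N$. For $s\le k'$ we have $a_s\le a_{k-1}$ and $b_s\le(1+o(1))b_{k-1}$, since $k'\sim k$. Here $a_{k-1}+b_{k-1}=B_{k-1}$.

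Apply $\min(xy,x'y')\ge\min(x,x')\min(y,y')$ to the last coordinate in the definition of $B_{s+1}$. This gives
$$B_{s+1}\ge\frac{n-s-1}{n-s}(1-p+q)B_s. \tag{5.11}$$
Hence $B_{k-1}\le(1+o(1))B/(1-p+q)$. So (5.6) holds, and (5.9) proves the first claim. Using these tests in (3.1) also shows $V\le CB$. Conversely, any tests have $\max(a_k,b_k)\ge B/2$, so $V\ge B/2$.

*Step 3: Family II.* Now $N\asymp k$ and $w=o(k)$, so $\nu\to\infty$ and $\nu w=o(N)$. Lemma 2 gives $\tau/p\le1-c$. Since $w\le1/(\epsilon_0q)$, we have $\tau-q\ge d(q\|p)/w\ge cq$. Hence $q/\tau\le1-c$ as well.

Let $X$ denote the number of ones. The binomial probabilities satisfy
$$\frac{P_k(X=x-1)}{P_k(X=x)}\le\frac\tau p\quad(x\le k\tau),\qquad \frac{Q_k(X=x+1)}{Q_k(X=x)}\le\frac q\tau\quad(x\ge k\tau).$$
Since $B=(k+1)P_k(X\le k\tau)+(n-k)Q_k(X>k\tau)$, we get
$$b_{k-1}\le kP_k(X\le k\tau-\nu+1)\le(\tau/p)^{\nu-1}B=o(B).$$
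The ratio of $(k+1)P_k$ to $(n-k)Q_k$ is $e^{w(X-k\tau)}$. Therefore
$$a_{k-1}\le2(n-k)Q_k(X>k\tau-\nu)\le2e^{\nu w}B.$$
If $k'=n-k$, the same two arguments give $a_{n-k}\le(q/\tau)^\nu B=o(B)$ and $b_{n-k}\le2e^{\nu w}B$.

Together with $V\le CB$, these bounds verify (5.6). For $k\le m\le n-k$, each of $a_m$ and $b_{m-1}$ is either the corresponding term of the solution of (3.1) or $o(B)$. So $a_m+b_{m-1}\le V+o(B)$. The second claim follows from (5.10) and $V\ge B/2$. □

### 5.4 Proof of Theorem 1

The upper bounds follow from Theorems 3 and 4, and $V\ge B/2$ was shown above.

We prove $nR\ge V$ by applying the one-node reduction of Zhang and Zhou (2016) to all sizes at once. Given an estimator $\hat S$, define $\phi_s(y)$ by the following experiment. Choose $(U,i)$ uniformly subject to $|U|=s$ and $i\notin U$. Place $y$ on the pairs between $i$ and $U$. Draw all other pairs from the model in $\Theta$ with community $U$. Let $\phi_s(y)$ be the probability that $i\in\hat S$.

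If $y$ has law $Q_s$, the graph has community $U$. So $a_s$ is the mean of $|\hat S\setminus S|$ for a uniform community of size $s$. If $y$ has law $P_s$, the graph has community $U\cup\{i\}$. So $b_s$ is the mean of $|S\setminus\hat S|$ for a uniform community of size $s+1$. Every entry of the maximum in (3.1) is therefore at most $\sup_\Theta\mathbb E|\hat S\triangle S|$. This proves (a) and (c).

For (b), choose integers $h\to\infty$ with $h\le n-2k$, $h=o(k)$ and $h(p-q)\to0$. Sum the first $h+1$ entries in (3.1) and use (5.11):
$$(h+1)V\ge\sum_{s=k}^{k+h-1}B_s\ge h\,\frac{n-k-h}{n-k}(1-p+q)^hB=(1-o(1))hB.$$
Combined with (a), this proves (b). □

### 5.5 Proof of Theorem 2

Since $k_cD\ge k_cI\to\infty$, we have $k_c=o(n)$. Lemma 1 also gives $k_c\to\infty$. Fix a small $\varepsilon>0$.

*Upper bound.* Assumption 1 holds with $k_1=\lceil(1+\varepsilon)k_c\rceil$ in place of $k$. Run Algorithm 2 on the whole graph with $k_1$, and integrate the tail bounds of Theorem 4. The expected number of errors is $o(k_1)$ if $|S|\ge k_1$, and at most $|S|+o(k_1)$ otherwise. Hence $n\bar R\le(1+o(1))k_1$.

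*Lower bound.* We use the planting argument from the study of all-or-nothing transitions; see Mossel et al. (2023). Let $m=\lfloor(1-\varepsilon)k_c\rfloor\in[k,n-k]$, and let $S$ be uniform among sets of size $m$. Then $m\chi\to\infty$ and $mD/2\le(1-\varepsilon)\log(n/m)$.

The density of the law of $\boldsymbol A$ with respect to the Erdős–Rényi law with parameter $q$ is
$$Z=\binom nm^{-1}\sum_{|T|=m}e^{L(T)}.$$
Consequently $\mathbb P(Z<e^{-m})\le e^{-m}$. For fixed $\eta>0$, let $Z_\eta$ be the part of this sum with $|T\cap S|\ge\eta m$.

By (5.1) and a union bound over $2^m$ sets, with probability tending to one, all $U\subset S$ with $|U|\ge\eta m$ satisfy
$$L(U)\le(1+\varepsilon)\binom{|U|}2D\le(1-\varepsilon^2)|U|\log(n/m).$$
A uniform set of size $m$ contains $U$ with probability at most $(m/n)^{|U|}$. Condition on $S$ and the edges inside it. On the event above, the conditional mean of $Z_\eta$ is at most
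$$\sum_{U\subset S,\ |U|\ge\eta m}(m/n)^{|U|}e^{L(U)}\le2^me^{-\varepsilon^2\eta m\log(n/m)}\le e^{-3m}.$$
Thus $Z_\eta/Z\to0$ in probability. As $\eta$ is arbitrary, a posterior draw $S'$ satisfies $\mathbb E|S\cap S'|=o(m)$.

Let $\pi_i=\mathbb P(i\in S\mid\boldsymbol A)$. Then
$$nR\ge\sum_i\mathbb E\min(\pi_i,1-\pi_i)\ge\sum_i\mathbb E\,\pi_i(1-\pi_i)=m-\mathbb E|S\cap S'|=(1-o(1))m.$$
Letting $\varepsilon\downarrow0$ completes the proof. □

### 5.6 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* The first claim follows from Theorem 1(a), Lemma 2 and $k\sim\beta n$. Let $t^*$ maximize $I_u$. Lemma 1 gives $1-t^*\ge I/\chi\ge\epsilon_0/8$. Lemma 2 gives $kI-t^*\log(n/k)\le J\le kI$. Therefore
$$\frac{\epsilon_0}8\log\frac nk-o(kI)\le\log\frac1R-kI\le\log\frac nk+o(kI).$$
This proves the equivalence. The last claim follows from $D\ge I$ and $\log(1/\beta)\ge\log2$. □

*Proof of Proposition 1.* (a) When $p/q$ is bounded, $D\asymp\chi$ and $w\asymp(p-q)/p$. Since $I_t\ge J/k\ge c\chi$, Lemma 1 keeps $t$ away from $0$ and $1$. With $\sigma^2=k\tau(1-\tau)$, we have $w^2\sigma^2\asymp N\to\infty$, and hence $\sigma\to\infty$.

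The local limit theorem for $X\sim\mathrm{Bin}(k,\tau)$ states that, uniformly in $x$,
$$\sqrt{2\pi}\,\sigma\,\mathbb P(X=x)=e^{-(x-k\tau)^2/(2\sigma^2)}+o(1).$$
Use (5.2) at $s=k$. Its weights decay geometrically on the scale $1/w=o(\sigma)$, so each point mass may be replaced by $1/(\sqrt{2\pi}\sigma)$. Summing the two geometric series gives the formula.

(b) Let $x=\lfloor k\tau\rfloor$, $a=(n-k)Q_k(X>x)$ and $b=(k+1)P_k(X=x)$. Then $a+b\le B$ and $(n-k)Q_k(X=x)\le e^wb$. Since $w$ is fixed, the calculation in (a) gives $a\asymp b\asymp B\asymp\sqrt k\,e^{-J}$.

The variable $Y_s$ lies on a lattice of span $w$, and its point masses are at most $C/\sqrt s$. Hence (5.2) gives $B_s\le C\sqrt{s/k}\,e^{-c(s-k)}B$. Choose a constant integer $h$ such that $B_s\le a/3$ for all $s>k+h$, and use the Bayes test for these $s$.

For $s=k+j$ with $0\le j\le h$, let $X$ count the ones among the first $k$ coordinates, and use
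$$\phi_{k+j}=\mathbb I\{X>x\}+\zeta^{j+1}\mathbb I\{X=x\},\qquad\zeta=e^{-w}/2.$$
Then
$$a_{k+j}\le a+\zeta^jb/2,\qquad b_{k+j}\le B-a-\zeta^{j+1}b+o(B).$$
So $a_k\le B-b/2$, and $a_{k+j}+b_{k+j-1}\le B-\zeta^jb/2+o(B)$ for $1\le j\le h$. Every remaining entry of (3.1) is at most $\max(B-2a/3,\,2a/3)+o(B)$. Thus $V\le(1-c)B$. □

### 5.7 Proofs of the lemmas

*Proof of Lemma 1.* We have
$$I_{1/2}\ge\tfrac12(\sqrt p-\sqrt q)^2\ge\frac{(p-q)^2}{8p}\ge\frac{\epsilon_0\chi}8.$$
Jensen's inequality gives $I_u\le uD$ and $I_u\le(1-u)d(q\|p)$. Also $d(q\|p)\le\chi\le1/\epsilon_0$. Next,
$$w(p-q)=D+d(q\|p)\le D+\chi\le(1+8/\epsilon_0)D.$$
Finally, $\Lambda-rD=w(X-rp)$ with $X\sim\mathrm{Bin}(r,p)$. The event in (5.1) implies $|X-rp|\ge uc_0r(p-q)$. By the Chernoff bound, this has probability at most $2\exp\{-u^2c_0^2r(p-q)^2/(3p)\}$. □

*Proof of Lemma 2.* Since $0\le\theta\le kD/2$, we have $\lambda(q)<0\le\lambda(\tau)\le D/2$. Thus $q<\tau\le p-D/(2w)\le p-c_0(p-q)/2$. The inequalities $(p-\tau)^2/(2p)\le d(\tau\|p)\le d(q\|p)$ give $cN\le J\le N$.

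The law $\mathrm{Bern}(\tau)$ equals $e^{I_t}Q_1^tP_1^{1-t}$. Hence $J=kI_t-t\theta$. The concave function $u\mapsto I_u$ has derivative $\lambda(\tau)=\theta/k$ at $t$, so $t$ maximizes $kI_u-u\theta$. The same change of measure gives
$$B_s=(n-s)^t(s+1)^{1-t}e^{-sI_t}\,\mathbb E\min\{e^{tY_s},e^{-(1-t)Y_s}\}.$$
For $s\ge k$, the factor before the expectation is at most $(s+1)e^{t\theta-sI_t}\le(s+1)e^{-Js/k}$, with equality at $s=k$. This proves (5.2), and shows that $B\le(k+1)e^{-J}$.

For the lower bound on $B$, fix $\eta\in(0,1/2)$ and let $\tau'=\max\{\tau-\eta(p-q),0\}$. By Chebyshev's inequality, $\{X\le k\tau\}$ has probability $1-o(1)$ under $\mathrm{Bin}(k,\tau')$. The data-processing inequality then gives
$$-\log P_k(X\le k\tau)\le(1+o(1))\{k\,d(\tau'\|p)+\log2\}.$$
Moreover,
$$d(\tau'\|p)-d(\tau\|p)=\int_{\tau'}^\tau\log\Big\{1+\frac{p-x}{x(1-p)}\Big\}dx.$$
If $q\ge p/2$, then $x\ge p/4$ and $p-x\le2(p-q)$ on this interval, so the integral is at most $8\eta\chi$. If $q<p/2$, then $p\le4\chi$, and the integral is at most
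$$\int_0^{\eta p}\log\frac p{\epsilon_0x}\,dx\le4\eta\chi\log\frac e{\epsilon_0\eta}.$$
Since $B\ge kP_k(X\le k\tau)$ and $\eta$ is arbitrary, $B\ge ke^{-J-o(N)}$.

Finally, let $s=uk$ with $u\ge1+\eta$. By (5.2), $(s/k)B_s\le2u^2ke^{-uJ}<B/N$, uniformly in $u$. Hence $k'\sim k$. □

*Proof of Lemma 3.* Let $Y=dQ_1/dP_1$. Under $P_1$, it has mean $1$ and variance $\chi$, and $0\le Y\le e^{(p-q)/\epsilon_0}$. Hölder's inequality gives
$$P'f\le(P_sf)^{1-1/r}(\mathbb EY^r)^{\ell/r}.$$
We always have $\log\mathbb EY^r\le r(p-q)/\epsilon_0\le r/\epsilon_0$. If $r(p-q)>1$, then $r(p-q)\le r^2(p-q)^2\le r^2\chi$. If $r(p-q)\le1$, Taylor's formula gives $\mathbb EY^r\le1+r^2\chi e^{1/\epsilon_0}/2$. Thus $\log\mathbb EY^r\le Cr\min(r\chi,1)$ in all cases. □

*Proof of Lemma 4.* Fix $\eta=\min(\delta_0/2,\,1/40,\,c_0/16)$. Let $\mathcal G_{ig}$ be the event
$$|G_g\cap S|\le\eta m\quad\text{and}\quad\big|U_{ig}\triangle\{S\setminus(G_g\cup\{i\})\}\big|\le\eta m,$$
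and let $\mathcal G_i=\bigcap_g\mathcal G_{ig}$. Neither $\mathcal G_i$ nor $T_i$ uses row $i$.

The first inequality fails with probability at most $2^mM^{-\eta m}\le e^{-4m\chi}$, because $M\to\infty$ and $\chi$ is bounded. When it holds, at least $(1-2\eta)m\ge(1-\delta_0)k$ members remain. By Condition 1, the second inequality then fails with probability at most $e^{-4m\chi}$. Hence $\mathbb P(\mathcal G_i^c)\le2Me^{-4m\chi}\le e^{-3m\chi}$.

Now fix $g$. Condition on the groups, the subgraph on $[n]\setminus(G_g\cup\{i\})$ and $U=U_{ig}$, and suppose that $\mathcal G_{ig}$ holds. Then $|U|\ge0.9m$ and $|U\setminus S|\le2\eta|U|$. The votes on the nodes $j\in G_g\setminus\{i\}$ use disjoint sets of unexposed edges, so they are independent.

If $j\notin S$, then $\mathbb Ee^{\lambda(A_{jv})}\le1$. The vote is wrong with probability at most $e^{-3|U|D/4}\le e^{-2mD/3}$.

If $j\in S$, its number of edges to $U$ dominates a sum of independent Bernoulli variables whose mean lies between $|U|\{p-2\eta(p-q)\}$ and $|U|p$. A wrong vote requires at most $|U|\{p-c_0(p-q)/4\}$ edges. By the Chernoff bound, this has probability at most $e^{-cm\chi}$.

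Since $n\le me^{mD/2}$, the conditional mean number of wrong votes is at most $\mu=2me^{-cm\chi}$. Let $\ell_{ig}$ be the number of wrong votes in group $g$, multiplied by $\mathbb I\{\mathcal G_{ig}\}$. Conditional independence gives
$$\mathbb Ee^{u\ell_{ig}}\le\exp\{\mu(e^u-1)\},\qquad u\ge0.$$

Because $k-1\le|S\setminus\{i\}|\le n-k$, the size adjustment in Step 2 at most doubles the number of errors. So $\ell_i\le2\sum_g\ell_{ig}$ on $\mathcal G_i$. By convexity and $\gamma\le1$,
$$\mathbb E[e^{H\gamma\ell_i}-1;\mathcal G_i]\le\max_g\mathbb Ee^{2HM\gamma\ell_{ig}}-1\le\exp\{2HMe^{2HM}\gamma\mu\}-1.$$
Finally, $\gamma\mu\le2(m\chi)^3e^{-cm\chi}$, $m\chi\ge N$ and $M\le\sqrt N+1$. The last expression is therefore at most $e^{-cN}$. □

## Bibliography

Butucea, C., M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov (2018). Variable selection with Hamming loss. *The Annals of Statistics 46*, 1837–1875.

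Chen, Y. and X. Guo (2026). Recovery of planted independent sets and pointwise anti-concentration of the independence number. *arXiv*, 2612.44343.

Gao, C., Z. Ma, A. Y. Zhang, and H. H. Zhou (2017). Achieving optimal misclassification proportion in stochastic block models. *Journal of Machine Learning Research 18*, 1–45.

Guédon, O. and R. Vershynin (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields 165*, 1025–1049.

Hajek, B., Y. Wu, and J. Xu (2017). Information limits for recovering a hidden community. *IEEE Transactions on Information Theory 63*, 4729–4745.

Liu, B., J. Wang, and M.-C. Yue (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. *arXiv*, 2610.04376.

Mossel, E., J. Niles-Weed, Y. Sohn, N. Sun, and I. Zadik (2023). Sharp thresholds in inference of planted subgraphs. *arXiv*, 2302.14830.

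Yuan, Q., B. Liu, D. Li, and Y. Ma (2025). Community extraction of network data under stochastic block models (with supplement). *Statistica Sinica 35*, 1789–1809.

Yun, S.-Y. and A. Proutiere (2016). Optimal cluster recovery in the labeled stochastic block model. *Advances in Neural Information Processing Systems 29*.

Zhang, A. Y. and H. H. Zhou (2016). Minimax rates of community detection in stochastic block models. *The Annals of Statistics 44*, 2252–2280.

Zhao, Y., E. Levina, and J. Zhu (2011). Community extraction for social networks. *Proceedings of the National Academy of Sciences 108*, 7321–7326.

Zhou, Z. (2026). Rate-optimal spectral likelihood-ratio clustering in stochastic block models. *arXiv*, 2610.40531.

Zhou, Z. and P. Li (2018). Non-asymptotic Chernoff lower bound and its application to community detection in stochastic block model. *arXiv*, 1812.11269.
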